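# Top-k Multi-Dictionary Selection: A Short Proof of the Denoising Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-dictionary coding describes a data matrix through a few outer products of left and right dictionary atoms. The LRMDS method of Ma, McNeil, Magner and Bogdanov keeps the atom pairs best aligned with the data and fits a low-rank model to them. Its main theorem says that this recovers a sparse low-rank signal from Gaussian noise with vanishing relative error. Existing analyses go through dictionary coefficients, either of the noise or of the fit. We ask: *Can the guarantee be proved without estimating either?*

We give such a proof, consisting of one union bound, one comparison of scores and one expansion of a square. It yields a finite-sample bound and a relative error of $O(\sqrt{\log N/(NM)})$ for $N\times M$ data. The orthogonality hypothesis of the original theorem cannot be met as printed, so we prove the result under the weaker, satisfiable hypothesis of vanishing mutual coherence.

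## 1 Introduction

Sparse coding of a matrix uses one dictionary for each of its two modes. The number of atom pairs is the product of the dictionary sizes, so it pays to discard most atoms before fitting a model. LRMDS [1] ranks the pairs by their alignment with the data and solves a rank-constrained least squares problem on the best ones. Theorem 4.1 of [1] justifies this: if the signal uses $s$ pairs and a bounded number $\hat k\ge s$ are kept, the relative error tends to zero, even when signal and noise have comparable norms.

The proof in [1] expands the noise in the dictionary. Its three lemmas compare the coefficients of this expansion with inner products, bound the maximum of correlated Gaussians, and apply that bound to the columns of the noise. The last passage, from correct selection to small error, is stated without an estimate. It needs one, because the surplus atoms depend on the noise and the rank-constrained fit is nonlinear. The standard analysis of thresholding [2] does estimate the fit, by bounding the conditioning of the selected atoms. However, it covers only $\hat k=s$ with no rank constraint.

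We work instead with the subspaces that the algorithm could select. The noise has a small projection on all of them at once, and this one fact controls both the selection and the fit. Our contributions are:

- **Simplicity:** The proof has three short steps and invokes no auxiliary theorem. It has no expansion of the noise, covariance calculation, eigenvalue bound or pseudo-inverse.
- **Generality:** The dictionaries may be over-complete, and the selected atoms may be linearly dependent.
- **Theoretical guarantees:** We obtain the full conclusion of [1] with an explicit rate and failure probability. We also treat iterated selection with $\hat k<s$.

## 2 Related work

**Thresholding under noise.** Apart from [1], the closest result is Theorem 4 of Ben-Haim, Eldar and Elad [2]. It separates true from false atoms using mutual coherence, and our Step 2 is this classical argument. It then bounds the error of the least squares coefficients through the smallest eigenvalue of the selected Gram matrix. Carrying that route over to LRMDS takes an eigenvalue bound for all products of selected atoms, followed by an argument for the rank constraint. The theorem of [1] concerns only the reconstructed matrix, and we show that the eigenvalue step can be dropped altogether.

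**Least squares over sparse models.** Comparing a minimizer with the true signal and taking a union bound over supports is the standard analysis of $\ell_0$-constrained regression; see Raskutti, Wainwright and Yu [3] and Rigollet and Hütter [4]. Steps 1 and 3 borrow this idea. Belloni and Chernozhukov [5] study least squares after general selection rules. None of our individual tools is new. The saving comes from using the noise bound of this literature to control the greedy selection too.

**2D and multi-way coding.** Greedy methods for product dictionaries include 2D-OMP [6] and Kronecker-OMP [7]. Jokar and Mehrmann [8] relate the coherence of a product dictionary to that of its factors. We rederive the one line we need.

## 3 Preliminaries

Let $\Psi\in\mathbb R^{N\times I}$ and $\Phi\in\mathbb R^{M\times J}$ have unit-norm columns $\psi_i$ and $\phi_j$. Write $\Sigma=\Psi^T\Psi$ and $\Gamma=\Phi^T\Phi$. The *mutual coherence* $\mu$ is the largest absolute value of an off-diagonal entry of $\Sigma$ or $\Gamma$. We use the Frobenius inner product on matrices, and $\|Z\|_1$ is the sum of the absolute entries of $Z$.

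A pair $a=(i,j)$ indexes the 2D atom $B_a=\psi_i\phi_j^T$. Since $\langle B_{i,j},B_{i',j'}\rangle=\Sigma_{i,i'}\Gamma_{j,j'}$, these atoms have unit norm, and $|\langle B_a,B_b\rangle|\le\mu$ for $a\ne b$. By the triangle inequality, every $X=\sum_b Z_bB_b$ satisfies

$$
|\langle X,B_a\rangle-Z_a|\le\mu\|Z\|_1\qquad\text{for all } a. \tag{1}
$$

For a set $T$ of pairs, let $I_T$ and $J_T$ be the sets of left and right indices occurring in $T$, and let $\Psi_T$ and $\Phi_T$ be the corresponding sub-dictionaries. Define the *grid* $G_T=I_T\times J_T$ and the subspace

$$
V_T=\operatorname{span}\{B_a:a\in G_T\},\qquad \dim V_T\le|T|^2 .
$$

## 4 Problem formulation and solution

### 4.1 Problem formulation

**Problem definition:** *A sparse low-rank signal $R$ is observed as $\hat R=R+Q$, where $Q$ is noise. Bound the distance between $R$ and the matrix that top-$\hat k$ selection and coding produce from $\hat R$.*

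### 4.2 Atom selection and coding

The procedure analyzed in [1] has two stages.

1. **Selection.** Let $T$ consist of the $\hat k$ pairs with the largest alignment magnitudes $|\langle\hat R,B_a\rangle|$, with ties broken arbitrarily.
2. **Coding.** Let $R_{reconst}$ minimize $\|\hat R-X\|_F$ over

$$
X=\Psi_TYW\Phi_T^T,\qquad Y\in\mathbb R^{|I_T|\times r},\quad W\in\mathbb R^{r\times|J_T|}. \tag{2}
$$

The feasible matrices are the elements of $V_T$ of rank at most $r$. They form a closed set, so a minimizer exists. As in [1], the guarantee concerns this minimizer, and not the convergence of a particular solver.

### 4.3 Dictionary subselection theoretical analysis

**Noise model:** The entries of $Q$ are independent $\mathcal N(0,\sigma^2/(NM))$ variables, with $\sigma>0$.

**Low rank and sparsity assumptions:** The signal is $R=\Psi p\,\Phi^T=\sum_a p_aB_a$. The matrix $p$ has rank at most $r$, and its support $S$ has size $s\ge1$. Put $p_{\min}=\min_{a\in S}|p_a|$.

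**Asymptotic regime:** Following [1], $N\to\infty$ with $M=o(\sqrt N)$, $I=\Theta(N)$, $J=\Theta(M)$ and $\sigma$ fixed. Both $s$ and the nonzero $|p_a|$ are $\Theta(1)$.

**Assumption on approximate orthogonality:** Let $\|\cdot\|_{op,\infty}$ denote the largest absolute row sum. The hypothesis printed in [1] is that $\Sigma^{1/2}$ and $\Gamma^{1/2}$ have this norm at most $\alpha=o(1)$. The norm is submultiplicative and both Gram matrices have unit diagonal, so

$$
1+\mu\le\max\{\|\Sigma\|_{op,\infty},\|\Gamma\|_{op,\infty}\}\le\alpha^2 .
$$

Read literally, the hypothesis is therefore never satisfied. We make no use of this vacuity. Ma et al. describe their condition as mutual incoherence, and our asymptotic statement assumes exactly that:

$$
\mu=o(1).
$$

This follows formally from the printed hypothesis, since $\mu\le\alpha^2$. It also follows from each of these natural repairs:

- requiring $\alpha=1+o(1)$;
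- requiring $\Sigma-\mathrm{Id}$ and $\Gamma-\mathrm{Id}$ to have norm $o(1)$;
- requiring $D=\Sigma^{1/2}-\mathrm{Id}$ to have norm $o(1)$, and likewise for $\Gamma$, since $\Sigma-\mathrm{Id}=2D+D^2$.

Our theorem thus covers all of these readings. Section A.3 shows that the guarantee fails if $\alpha$ is relaxed to any constant above $1$.

**Statement of the accuracy guarantee:** For $0<\delta<1$, set

$$
\varepsilon=2\sigma\sqrt{\frac{\hat k^2+\hat k\log(IJ)+\log(1/\delta)}{NM}} . \tag{3}
$$

**Theorem 4.1 (Accuracy of top-$k$ atom selection).** *Suppose that $s\le\hat k\le IJ$ and $\mu\|p\|_1+\varepsilon<p_{\min}/2$. Then, with probability at least $1-\delta$,*

$$
\|R-R_{reconst}\|_F\le2\varepsilon\le\frac{4\varepsilon}{p_{\min}}\|R\|_F .
$$

*In particular, in the asymptotic regime with $\mu=o(1)$ and $s\le\hat k=\Theta(1)$, for large $N$ we have with probability at least $1-1/N$*

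$$
\|R-R_{reconst}\|_F=O\!\left(\sqrt{\frac{\log N}{NM}}\right)\|R\|_F=o(\|R\|_F).
$$

The second assertion is Theorem 4.1 of [1], with a rate. The proof is in Section A.1. Section A.2 extends it to several rounds of selection with $\hat k<s$.

## 5 Conclusion

The denoising guarantee for LRMDS follows from the noise being small on every subspace the algorithm can select. Incoherence puts the true atoms at the top of the ranking, and it plays no part in the analysis of the fit. Once those atoms are selected, the signal is itself a candidate in the coding problem, and comparison with it bounds the error.

## Supplemental Material

Section A.1 is the complete proof of Theorem 4.1. It does not depend on the extension in A.2 or the example in A.3.

## A Proofs and a supporting example

### A.1 Proof of Theorem 4.1

**Step 1: The noise is small on every candidate subspace.** Fix a set $U$ of $\hat k$ pairs, and let $\Pi_U$ be the orthogonal projection onto $V_U$. Then $(NM/\sigma^2)\|\Pi_UQ\|_F^2$ is a sum of squares of at most $\hat k^2$ independent standard Gaussians. A standard Gaussian $g$ has $\mathbb E\,e^{g^2/4}=\sqrt2$, so Markov's inequality and (3) give

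$$
\Pr\big[\|\Pi_UQ\|_F>\varepsilon\big]\le2^{\hat k^2/2}\,e^{-NM\varepsilon^2/(4\sigma^2)}\le\delta\,(IJ)^{-\hat k}.
$$

There are at most $(IJ)^{\hat k}$ sets $U$. Hence, with probability at least $1-\delta$,

$$
|\langle Q,X\rangle|\le\varepsilon\|X\|_F\qquad\text{for every such } U \text{ and every } X\in V_U. \tag{4}
$$

Assume (4) from now on.

**Step 2: The true atoms are selected.** Every $B_a$ lies in some $V_U$, so (1) and (4) give

$$
|\langle\hat R,B_a\rangle-p_a|\le\mu\|p\|_1+\varepsilon<p_{\min}/2 . \tag{5}
$$

The alignment magnitudes are therefore above $p_{\min}/2$ on $S$ and below it elsewhere. As $\hat k\ge s$, we get $S\subseteq T\subseteq G_T$.

**Step 3: The fit is close to the signal.** The submatrix of $p$ on $G_T$ has rank at most $r$ and contains every nonzero entry of $p$. Thus $R$ is feasible in (2). Put $E=R_{reconst}-R\in V_T$. Optimality of $R_{reconst}$ gives $\|Q-E\|_F^2\le\|Q\|_F^2$. Expanding the square and applying (4),

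$$
\|E\|_F^2\le2\langle Q,E\rangle\le2\varepsilon\|E\|_F ,
$$

so $\|E\|_F\le2\varepsilon$.

For the relative bound, take any $a\in S$. By (1), $\|R\|_F\ge|\langle R,B_a\rangle|\ge p_{\min}/2$. For the asymptotic statement, take $\delta=1/N$. Then $\varepsilon=O(\sqrt{\log N/(NM)})$, $\mu\|p\|_1=o(1)$ and $p_{\min}=\Theta(1)$, so the hypotheses hold for large $N$. ∎

**Remark.** Step 3 uses only that the output lies in $V_T$ and fits $\hat R$ at least as well as $R$ does. The theorem therefore also holds if coding uses a larger rank, has no rank constraint, or is restricted to the $\hat k$ selected pairs.

### A.2 Extension to iterated selection

Algorithm 1 of [1] retains earlier atoms, scores new ones against the residual, and refits the data. We count its budget in pairs, as in the theorem. Start with $T_0=\emptyset$ and $X_0=0$. In round $\ell$, form $T_\ell$ by adding to $T_{\ell-1}$ the $\hat k$ pairs outside $G_{T_{\ell-1}}$ with the largest $|\langle\hat R-X_{\ell-1},B_a\rangle|$. Let $X_\ell$ be the fit (2) for $T_\ell$.

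**Proposition A.1 (Several rounds).** *Fix positive integers $\hat k$ and $t$ with $t\hat k\ge s$. In the asymptotic regime with $\mu=o(1)$, the second assertion of Theorem 4.1 holds for $X_t$.*

*Proof.* Put $k=t\hat k$, and apply Step 1 with $k$ in place of $\hat k$ and $\delta=1/N$. Then (4) covers every $V_{T_\ell}$, and (5) holds for large $N$.

Consider round $\ell\le t$. Write $G=G_{T_{\ell-1}}$ and $X=X_{\ell-1}=\sum_{a\in G}Z_aB_a$. Since $X$ fits $\hat R$ at least as well as $0$ does,

$$
\|X\|_F^2\le2\langle\hat R,X\rangle\le2(\|p\|_1+\varepsilon)\|X\|_F ,
$$

so $\|X\|_F=O(1)$. Summing (1) over $G$ gives $\|Z\|_1\le k^2(\|X\|_F+\mu\|Z\|_1)$. As $\mu=o(1)$, it follows that $\|Z\|_1=O(1)$.

For $a\notin G$, (1) now gives $|\langle X,B_a\rangle|\le\mu\|Z\|_1=o(1)$. Together with (5), this shows that $\langle\hat R-X,B_a\rangle=p_a+o(1)$ uniformly outside $G$. For large $N$, the round therefore takes either $\hat k$ pairs of $S\setminus G$ or all of them. After $t$ rounds $S\subseteq G_{T_t}$, and Step 3 applies unchanged. ∎

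### A.3 A constant coherence bound does not suffice

Fix $c\in(0,1)$. Take $M=J=1$ and $\Phi=[1]$. Let $\Psi$ be the $N\times N$ identity with its third column replaced by $ce_1+\sqrt{1-c^2}\,e_3$. Then $\mu=c$. The only nontrivial block of $\Sigma^{1/2}$ is $2\times2$, with entries $(\sqrt{1+c}\pm\sqrt{1-c})/2$. So we may take $\alpha=\sqrt{1+c}$, which is arbitrarily close to $1$ for small $c$.

Let $R=e_1+(c/2)e_2$, with $r=1$ and $\hat k=s=2$. The noiseless alignments are $1,\ c/2,\ c,\ 0,\dots,0$. By Step 1, with probability tending to one the noise changes them all by $o(1)$, so atoms $1$ and $3$ are selected. Both are orthogonal to $e_2$. Hence $\|R-R_{reconst}\|_F\ge c/2$ while $\|R\|_F<2$, and the relative error does not vanish.
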